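# Smooth Convex Aggregative Optimization with Composite Coupling Has Round Exponent 1/5 under Polynomial Oracle Cost

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many communication rounds are needed to solve a constrained aggregative optimization problem to accuracy $\varepsilon$ over a time-varying network. The total cost is convex, the local costs may be nonconvex, and the aggregation maps may be nonlinear. All data, including the aggregation maps, have Lipschitz first derivatives. We call the coupling composite if each decision interacts with the aggregate only through its own contribution to it. For composite coupling we give a projection-free algorithm that needs $\tilde O(\varepsilon^{-1/5})$ rounds, whereas accelerated gradient methods need $O(\varepsilon^{-1/2})$. For general coupling it needs $\tilde O(\varepsilon^{-2/7})$ rounds. The hidden factors are polynomial in the network parameters and in the dimension of the aggregate. They do not depend on the dimension of the decisions. Each agent makes polynomially many calls to first-order and linear minimization oracles. We also prove that every algorithm with polynomially many oracle calls needs $\tilde\Omega(\varepsilon^{-1/5})$ rounds on composite problems whose aggregate has polylogarithmic dimension. This holds even with randomization and unlimited messages.

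**Keywords:** Aggregative optimization, Frank–Wolfe method, Round complexity, Time-varying graph

## 1. Introduction

In many multi-agent systems, such as charging fleets and robot teams, each agent makes its own decision and feels the others only through a total load or a centroid. Li, Xie and Hong [2] formulated the cooperative version of this situation as distributed aggregative optimization. They proved linear convergence under strong convexity, and momentum and quantized variants followed [3, 4].

Less is known when the total cost is merely convex. Wang and Yi [1] combined Frank–Wolfe steps with gradient tracking, which avoids projections onto complicated constraint sets. They proved asymptotic convergence over time-varying graphs and asked for a projection-free algorithm with a faster rate. Sublinear rates for a projected method appear in [5], and a decomposition method for jointly convex local costs appears in [6].

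The best dimension-free bound we know for nonlinear aggregates is $O(\varepsilon^{-1/2})$ rounds. It follows by running conditional gradient sliding [7] and computing each gradient over the network. This order is optimal for broad classes of methods in consensus optimization [8] and in optimization with partitioned variables [9]. Accelerated linearization methods for composite problems [12, 13] reach the same order. Cutting-plane protocols [10, 11] have logarithmic dependence on $\varepsilon$, but their cost is polynomial in the dimension of the decisions. Tensor methods of order $p$ need $\tilde O(\varepsilon^{-2/(3p+1)})$ steps [14, 15, 16], but they require Lipschitz $p$-th derivatives and the solution of a fully coupled subproblem.

These results leave open whether the aggregative structure itself permits fewer rounds. We show that it does. The contributions are the following.

- We design a projection-free algorithm that needs $\tilde O(\varepsilon^{-1/5})$ rounds for composite coupling and $\tilde O(\varepsilon^{-2/7})$ rounds for general coupling (Theorem 1). These are the rates of third-order and second-order methods, although the data need only Lipschitz first derivatives. Compared with [1], the main added assumption is that the Jacobians of the aggregation maps are Lipschitz, as in [5].
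- We prove that the exponent $1/5$ cannot be improved by an algorithm whose oracle cost is polynomial and whose round bound is polynomial in the dimension of the aggregate and free of the dimension of the decisions (Theorem 2 and Corollary 1). This determines the exponent for composite coupling. For general coupling it lies in $[1/5,2/7]$.

The upper bound rests on one observation. Fix the *linearized* contributions of all agents, and move a distance $s$. Under composite coupling the prices are then known up to $O(s^2)$, and the Jacobians change by $O(s)$. The part of the gradient that is neither local nor low-dimensional is the product of these two errors, so it is $O(s^3)$.

Several tools are borrowed. Fixing contributions is resource-directive decomposition [19], and our local model resembles the linearly constrained Lagrangian of Robinson [20]. The outer loop is Monteiro–Svaiter acceleration [14], with the damped step of Carmon et al. [17] and the contracted feasible sets of Doikov and Nesterov [18]. The lower bound starts from Nemirovski's maximum of hidden pieces [22], smoothed as in the lower bounds for high-order methods [23]. We add a secret direction to each piece and split the function so that only a distant agent can read that direction.

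Section 2 formulates the problem. Section 3 presents the algorithm and the results, Section 4 proves them, and Section 5 concludes.

**Notations:** $\|\cdot\|$ is the Euclidean or operator norm. The Jacobian of $\phi_i$ is written $\nabla\phi_i\in\mathbb R^{n_i\times d}$. The symbols $\nabla_1,\nabla_2$ denote partial gradients in the first and second argument. For $u=(u_1,\dots,u_N)$ we put $\bar u=\frac1N\sum_i u_i$. Constants in $O(\cdot)$ are absolute in all formal statements and proofs. The symbols $\tilde O,\tilde\Omega$ also hide logarithms and polynomial factors in the parameters $N,B,d$ defined below.

## 2. Problem Formulation

### 2.1. Problem Statement

A group of $N\ge2$ agents solves

$$
\min_{x\in X=\prod_i X_i} f(x)=\sum_{i=1}^N g_i(x_i,\delta(x)),\qquad \delta(x)=\frac1N\sum_{i=1}^N\phi_i(x_i). \tag{1}
$$

The set $X_i\subset\mathbb R^{n_i}$, the cost $g_i$ and the map $\phi_i:X_i\to\mathbb R^d$ are private to agent $i$. We write $x^\star$ for a minimizer and $f^\star$ for the minimum. Each agent must output its own block of a point $x\in X$ with $f(x)-f^\star\le\varepsilon$.

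Call a continuously differentiable map *regular* if its value and derivative have norm at most $1$ and its derivative is $1$-Lipschitz. Let $Z=\{z\in\mathbb R^d:\|z\|\le3\}$.

**Assumption 1.** Each $X_i$ is nonempty, compact and convex, $X$ has diameter at most $1$, and $f$ is convex on $X$.

**Assumption 2.** Each $\phi_i$ is regular on $X_i$, and one of the following holds for all $i$.

(a) *General coupling.* The function $g_i$ is regular on $X_i\times Z$. In this case set $p=2$.

(b) *Composite coupling.* We have $g_i(x_i,z)=h_i(x_i)+P_i(\phi_i(x_i),z)$, where $h_i$ is regular on $X_i$ and $P_i$ is regular on $Z\times Z$. In this case set $p=3$.

The unit constants are a normalization, obtained by rescaling the decisions, then the aggregate, then the costs and $\varepsilon$. None of $g_i,h_i,P_i,\phi_i$ has to be convex.

Form (b) includes the pricing example of [1] and social costs that are functions of an aggregate. It also covers any coupling through finitely many smooth features of $x_i$, since these can be appended to $\phi_i$.

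Let $\phi(x)=(\phi_i(x_i))_i$. In cases (a) and (b), respectively, the gradient is

$$
\nabla_{x_i} f(x)=\nabla_1g_i(x_i,\delta(x))+\nabla\phi_i(x_i)\lambda(x),\qquad \lambda(x)=\frac1N\sum_j\nabla_2g_j(x_j,\delta(x)),
$$

$$
\nabla_{x_i} f(x)=\nabla h_i(x_i)+\nabla\phi_i(x_i)\pi_i(\phi(x)),\qquad \pi_i(u)=\nabla_1P_i(u_i,\bar u)+\frac1N\sum_j\nabla_2P_j(u_j,\bar u).
$$

In both cases $\|\nabla f\|\le3\sqrt N$ on $X$.

Agent $i$ knows a point of $X_i$. An *oracle call* returns either the value and derivative of one of its own functions at a point of that function's domain, or a minimizer of a linear function over $X_i$. In case (b) its own functions are $h_i,P_i,\phi_i$. Arithmetic on real numbers is exact.

### 2.2. Graph theory

In round $k$, messages travel along the edges of a directed graph $\mathcal G_k$. Between rounds the agents compute locally.

**Assumption 3.** The union of any $B$ consecutive graphs is strongly connected. The agents know $N$ and $B$.

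If every agent that holds a message forwards it, then each block of $B$ rounds informs at least one new agent. Flooding the agents' messages one after another therefore lets everyone learn $O(d)$ numbers from everyone else within $N^2B$ rounds. Each message contains $O(d)$ numbers. We call this an *exchange*.

## 3. Algorithm Design and Main Results

### 3.1. Distributed Projection-free Algorithm

The inner routine works on a product $Y=\prod_iY_i\subset X$, where each $Y_i$ is a scaled translate of $X_i$. Linear minimization over $Y_i$ thus costs one oracle call. For $y\in Y$ and $\nu>0$, put

$$F_\nu(x)=f(x)+\frac\nu2\|x-y\|^2 .$$

Given a base point $x^0\in Y$, define

$$J_i=\nabla\phi_i(x_i^0),\qquad \ell_i(x_i)=\phi_i(x_i^0)+J_i^\top(x_i-x_i^0),\qquad \ell(x)=(\ell_i(x_i))_i .$$

Note that $\|\ell_i\|\le2$ on $X_i$. For a vector of target contributions $u\in Z^N$, define a local model $q_i$ and a price correction $w_i$:

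$$
\begin{aligned}
\text{(a)}\quad &q_i(x_i)=g_i(x_i,\bar u)+\langle\lambda(x^0),\phi_i(x_i)\rangle, & w_i&=\lambda(x)-\lambda(x^0);\\
\text{(b)}\quad &q_i(x_i)=h_i(x_i)+\langle\pi_i(u),\phi_i(x_i)\rangle, & w_i&=\pi_i(\phi(x))-\pi_i(u).
\end{aligned}
$$

For a tolerance $\tau\in(0,1)$ and $K=128N/\tau$, agent $i$ works with

$$
Q_i(x_i)=q_i(x_i)+\frac\nu2\|x_i-y_i\|^2+12\|x_i-x_i^0\|^{p+1}+\frac K2\|\ell_i(x_i)-u_i\|^2. \tag{2}
$$

This function may be nonconvex. The agent only has to make its Frank–Wolfe gap $\max_{s\in Y_i}\langle\nabla Q_i(x_i),x_i-s\rangle$ small.

---

**Algorithm 1.** $\mathrm{STEP}(Y,y,\nu,x^0)$

*Initialize:* All agents start the same central-cut ellipsoid method from the ball of radius $3\sqrt N$ about $0\in\mathbb R^{Nd}$.

*Iterate* $\lceil2Nd(Nd+1)\ln(100NK/\tau)\rceil$ *times.* Let $u$ be the current center. If $u\notin Z^N$, make a central cut that keeps $Z^N$. Otherwise do the following.

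1. **Strategy update.** Each agent runs Frank–Wolfe steps on $Q_i$ until it has $x_i\in Y_i$ with gap at most $\tau/(8N)$.
2. **Cut.** With $O(1)$ exchanges, all agents learn $F_\nu(x)$ and $c=w-K(\ell(x)-u)$. If $c=0$, they leave the loop. Otherwise they keep the half-space $\{u':\langle c,u'-u\rangle\le0\}$.

*Return* the computed point $x$ with the smallest value of $F_\nu$.

---

For $\varepsilon\in(0,1/2]$, the outer loop uses the parameters

$$
T=\big\lceil(8000/\varepsilon)^{2/(3p+1)}\big\rceil,\qquad \theta=1/T,\qquad r=T^{-3/2},\qquad I=\big\lceil T\ln(12\sqrt N/\varepsilon)\big\rceil,
$$

$$
\kappa=\frac1{16T^2I},\qquad \mu_0=\frac{\varepsilon T^2}4,\qquad \tau=\mu_0\kappa^2 .
$$

They satisfy

$$
\mu_0\ge2000\,r^{p-1}\ge120(4r)^{p-1},\qquad 2\kappa\le r,\qquad I\ge T,\qquad \tau<1. \tag{3}
$$

---

**Algorithm 2.** Accelerated projection-free method

*Initialize:* Choose $x=v\in X$ and $A=1/(6\sqrt N)$.

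*Iterate while* $A<2/\varepsilon$.

1. **Extrapolation.** Set
$$A'=\frac A{1-\theta},\qquad \mu=\frac{T^2}{A'},\qquad y=(1-\theta)x+\theta v,\qquad Y=(1-\theta)x+\theta X.$$
Let $\nu$ be the smallest of $\mu,2\mu,4\mu,\dots$ that is at least $3\sqrt N/r$.
2. **Proximal point.** Starting from $\tilde x=y$, repeat $\tilde x\leftarrow\mathrm{STEP}(Y,y,\nu,\tilde x)$ a total of $\lceil\log_4(6\sqrt N/\tau)\rceil$ times. If $\nu>\mu$ and $\|\tilde x-y\|<r$, halve $\nu$ and redo this step.
3. **Update.** With $\gamma=\mu/\nu$ and $A^+=(1-\gamma)A+\gamma A'$, set
$$x\leftarrow\frac{(1-\gamma)Ax+\gamma A'\tilde x}{A^+},\qquad v\leftarrow v+T(\tilde x-y),\qquad A\leftarrow A^+.$$

*Return* $x$.

---

Both $x$ and $v$ remain in $X$, because $\tilde x\in Y$.

### 3.2. Main Results

**Theorem 1.** Let Assumptions 1–3 hold and let $\varepsilon\in(0,1/2]$. Algorithm 2 returns $x\in X$ with $f(x)-f^\star\le\varepsilon$ after

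$$O\big(BN^4d^2\,\varepsilon^{-2/(3p+1)}\log^4(N/\varepsilon)\big)$$

rounds. The exponent is $1/5$ for composite coupling and $2/7$ for general coupling. Each message contains $O(d)$ numbers. The number of oracle calls is bounded by a polynomial in $N,d,1/\varepsilon$ that does not depend on the dimensions $n_i$.

In the lower bound, an algorithm may be randomized, may know $X$, may compute without limit and may send messages of any size. It learns the costs and aggregation maps only through oracle calls.

**Theorem 2.** There is an absolute constant $c>0$ with the following property. Let $N\ge2$, $B\ge1$, $Q\ge2$ and $0<\varepsilon\le cN^{-3}$. Then there are a graph sequence satisfying Assumption 3 and dimensions

$$d=O\big(\log(1/\varepsilon)\log(Q/\varepsilon)\big),\qquad \max_i n_i=O\big(\varepsilon^{-3/5}\log^2(Q/\varepsilon)\big)$$

for which the following holds. If an algorithm makes at most $Q$ oracle calls per agent and uses fewer than

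$$c\,BN^{3/5}\,\frac{\varepsilon^{-1/5}}{\log(1/\varepsilon)}$$

rounds, then on some instance its error exceeds $\varepsilon$ with probability at least $3/4$. The instance satisfies Assumption 1 and both forms of Assumption 2.

**Corollary 1.** Fix $N$ and $B$. Consider algorithms for composite coupling under Assumptions 1–3 that succeed with probability at least $1/2$ and make $\mathrm{poly}(\max_in_i,d,1/\varepsilon)$ oracle calls. The smallest $a$ for which such an algorithm can guarantee $\mathrm{poly}(d,\log(1/\varepsilon))\,\varepsilon^{-a}$ rounds is $a=1/5$.

## 4. Proof of Main Results

### 4.1. The upper bound

We first recall why the local steps are cheap. This is the standard nonconvex Frank–Wolfe bound [21].

**Lemma 1.** Each strategy update in Algorithm 1 takes a number of oracle calls that is polynomial in $N,\nu,1/\tau$.

**Proof.** On $Y_i$, both $\|\nabla Q_i\|$ and the Lipschitz constant of $\nabla Q_i$ are at most $L=150+\nu+5K$. Put $\eta=\tau/(8N)$. While the gap exceeds $\eta$, a Frank–Wolfe step with step size $\eta/L$ lowers $Q_i$ by at least $\eta^2/(2L)$. Since $Q_i$ varies by at most $L$ on $Y_i$, there are at most $2L^2/\eta^2$ such steps. ∎

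The next lemma is the source of the high-order rates. Let

$$\Omega(x)=\sum_i\|x_i-x_i^0\|^{p+1}\le\|x-x^0\|^{p+1}.$$

**Lemma 2.** Let $u\in Z^N$, $x,x'\in Y$ and $\rho=\|\ell(x)-u\|$. Define

$$e_i=\nabla_{x_i}f(x)-\nabla q_i(x_i)-J_iw_i .$$

Then

$$|\langle e,x'-x\rangle|\le12\,\Omega(x)+3\,\Omega(x')+4\sqrt N\rho .$$

**Proof.** Put

$$s_i=\|x_i-x_i^0\|,\qquad s=(\Omega(x)/N)^{1/(p+1)},\qquad m_i=\max\{s_i,s\}.$$

By the power mean inequality, the averages of $s_j$ and $s_j^2$ are at most $s$ and $s^2$. Since $\nabla\phi_i$ is $1$-Lipschitz,

$$b_i:=\|\phi_i(x_i)-u_i\|\le\tfrac12s_i^2+\rho,\qquad \|\delta(x)-\bar u\|\le\bar b\le\tfrac12s^2+\rho .$$

In case (a),

$$e_i=\nabla_1g_i(x_i,\delta(x))-\nabla_1g_i(x_i,\bar u)+(\nabla\phi_i(x_i)-J_i)w_i .$$

Here $\|w_i\|\le s+\|\delta(x)-\delta(x^0)\|\le2s$. Hence $\|e_i\|\le\frac52m_i^2+\rho$.

In case (b),

$$e_i=(\nabla\phi_i(x_i)-J_i)w_i .$$

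The formula for $\pi_i$ gives $\|w_i\|\le b_i+3\bar b\le2m_i^2+4\rho$. Since $s_i\le1$, we get $\|e_i\|\le2m_i^3+4\rho$.

In both cases $\|e_i\|\le3m_i^p+4\rho$. Let $s_i'=\|x_i'-x_i^0\|$. Then

$$m_i^p\|x_i'-x_i\|\le m_i^p(s_i+s_i')\le2m_i^{p+1}+(s_i')^{p+1}.$$

Sum over $i$, using $\sum_im_i^{p+1}\le2\Omega(x)$ and $\sum_i\|x_i'-x_i\|\le\sqrt N$. ∎

Algorithm 1 therefore achieves the usual guarantee of a tensor step of order $p$.

**Proposition 1.** The output $x^+$ of $\mathrm{STEP}(Y,y,\nu,x^0)$ satisfies

$$F_\nu(x^+)\le F_\nu(x')+15\|x'-x^0\|^{p+1}+\tau\qquad\text{for all }x'\in Y.$$

**Proof.** Consider an iteration with center $u\in Z^N$, computed point $x$ and cut vector $c$. By (2) and the definition of $e_i$,

$$\nabla_{x_i}(F_\nu+12\Omega)(x)=\nabla Q_i(x_i)+J_ic_i+e_i .$$

The function $F_\nu+12\Omega$ is convex, and the local gaps sum to at most $\tau/8$. Lemma 2 therefore gives

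$$F_\nu(x')+15\,\Omega(x')\ge F_\nu(x)+\langle c,\ell(x')-\ell(x)\rangle-4\sqrt N\rho-\tau/8 .$$

Since $\|w_i\|\le4$, we have $\langle c,u-\ell(x)\rangle\ge K\rho^2-4\sqrt N\rho$. Moreover,

$$K\rho^2-8\sqrt N\rho\ge-16N/K=-\tau/8.$$

Consequently

$$
F_\nu(x)+\langle c,\ell(x')-u\rangle\le F_\nu(x')+15\,\Omega(x')+\tau/4. \tag{4}
$$

If $c=0$ at some iteration, (4) proves the claim.

Otherwise, note that $\|c\|\le4\sqrt N+5\sqrt NK\le6\sqrt NK$. Let $\mathcal B$ be the ball of radius $\tau/(24\sqrt NK)$ about $\ell(x')$. It lies in $Z^N$. In dimension $m$, a central cut multiplies the volume of the ellipsoid by at most $e^{-1/(2(m+1))}$ [24]. The final ellipsoid thus has smaller volume than $\mathcal B$.

Some cut has therefore removed a point $u'\in\mathcal B$. Cuts made at centers outside $Z^N$ keep all of $Z^N$, so this cut came from a strategy update. For that iteration $\langle c,u'-u\rangle>0$, and hence $\langle c,\ell(x')-u\rangle\ge-\tau/4$. Now apply (4) and the rule for choosing $x^+$. ∎

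Next we show that step 2 of Algorithm 2 finds an accurate proximal point.

**Proposition 2.** Step 2 ends after $O(\log(N/\varepsilon))$ halvings. At its end, either $\nu=\mu$ or $\|\tilde x-y\|\ge r$. Furthermore,

$$
f(\tilde x)\le f(x')+\nu\langle\tilde x-y,x'-\tilde x\rangle+4\nu\kappa\qquad\text{for all }x'\in Y. \tag{5}
$$

**Proof.** While the outer loop runs, $A'\le2A<4/\varepsilon$, so $\nu\ge\mu\ge\mu_0$. The first value of $\nu$ is at most $\max\{\mu,6\sqrt N/r\}$. This bounds the number of halvings, and the stated alternative is the stopping rule.

Let $\hat x_\nu$ minimize $F_\nu$ on $Y$, and put $E(x)=F_\nu(x)-F_\nu(\hat x_\nu)$. Strong convexity gives $E(x)\ge\frac\nu2\|x-\hat x_\nu\|^2$ on $Y$.

*Accuracy for one value of $\nu$.* Suppose that

$$\|y-\hat x_\nu\|\le4r. \tag{6}$$

If a base point satisfies $\|x^0-\hat x_\nu\|\le4r$, then Proposition 1 with $x'=\hat x_\nu$ and (3) give

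$$\frac\nu2\|x^+-\hat x_\nu\|^2\le E(x^+)\le\frac\nu8\|x^0-\hat x_\nu\|^2+\tau\le\frac14E(x^0)+\tau .$$

Since $\tau\le\nu r^2$, the point $x^+$ is again within $4r$ of $\hat x_\nu$. Also $E(y)\le3\sqrt N$. After the prescribed repetitions we therefore have

$$E(\tilde x)\le2\tau,\qquad\|\tilde x-\hat x_\nu\|\le2\kappa. \tag{7}$$

*Verification of (6).* The optimality condition, tested at $y\in Y$, gives $\|y-\hat x_\nu\|\le3\sqrt N/\nu$. So (6) holds for the first value of $\nu$.

If $\nu$ is halved, then $\|y-\hat x_\nu\|\le r+2\kappa\le2r$ by (7). Put $a=y-\hat x_\nu$ and $b=y-\hat x_{\nu/2}$. Adding the two optimality conditions gives $\langle2a-b,b-a\rangle\ge0$, that is,

$$\|b-a\|^2\le\langle a,b-a\rangle.$$

Hence $\|b\|\le2\|a\|\le4r$, and (6) holds for $\nu/2$.

*Proof of (5).* All distances in $Y$ are at most $1$. By strong convexity and (7),

$$F_\nu(x')\ge F_\nu(\tilde x)-2\tau+\frac\nu2\|x'-\tilde x\|^2-2\nu\kappa .$$

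Expand the squares and use $\tau\le\nu\kappa$. ∎

**Proof of Theorem 1.** Consider the nonnegative potential

$$\mathcal V=A(f(x)-f^\star)+\tfrac12\|v-x^\star\|^2 .$$

Initially $\mathcal V\le1$. In one outer iteration put $\Delta=\tilde x-y$, and apply (5) with

$$x'=(1-\theta)x+\theta x^\star=y+\theta(x^\star-v)\in Y.$$

Multiply by $\gamma A'$. Using convexity and the identities $\gamma A'\nu=T^2$ and $(1-\theta)A'=A$, we obtain

$$\gamma A'(f(\tilde x)-f^\star)\le\gamma A(f(x)-f^\star)+T\langle\Delta,x^\star-v\rangle-T^2\|\Delta\|^2+4T^2\kappa .$$

The updated points $x^+,v^+$ satisfy

$$A^+f(x^+)\le(1-\gamma)Af(x)+\gamma A'f(\tilde x),$$

$$\tfrac12\|v^+-x^\star\|^2=\tfrac12\|v-x^\star\|^2-T\langle\Delta,x^\star-v\rangle+\tfrac12T^2\|\Delta\|^2 .$$

Combining the three relations gives

$$\mathcal V^+\le\mathcal V-\tfrac12T^2\|\Delta\|^2+\frac1{4I}.$$

An iteration with $\gamma=1$ multiplies $A$ by at least $e^{1/T}$, and $A$ never decreases. There are thus at most $I$ such iterations, and together they raise $\mathcal V$ by at most $1/4$.

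Every other iteration has $\|\Delta\|\ge r$. It lowers $\mathcal V$ by at least $\frac1{2T}-\frac1{4I}\ge\frac1{4T}$. Hence $\mathcal V\le5/4$ throughout, and there are at most $5T$ iterations of this second kind. At termination,

$$f(x)-f^\star\le\frac5{4A}\le\varepsilon .$$

Let $\Lambda=\log(N/\varepsilon)$. There are $O(T\Lambda)$ outer iterations, each with $O(\Lambda^2)$ calls of STEP. Each call uses $O(N^2d^2\Lambda)$ exchanges, including those needed to form the $q_i$. Each exchange takes at most $N^2B$ rounds. This proves the round bound. Finally, $\nu\le6\sqrt NT^2$ and $1/\tau$ is polynomially bounded, so Lemma 1 bounds the oracle calls. ∎

### 4.2. The lower bound

The symbols introduced in this subsection are independent of those used for the algorithm.

The hard function has $T$ levels. At level $t$, agent 1 can discover a subspace and an address. To reach the next level it needs a secret direction in that subspace. Only agent $N$ can read this direction, and it needs the address to do so.

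**The convex function.** Fix integers $T\ge2$ and $k\ge2$, and put

$$\beta=T^{-3/2}/100,\qquad q=\lceil\log_2T\rceil+1,\qquad n=Tk+\lceil4k^2/\beta^2\rceil .$$

Let $V_1,\dots,V_T\in\mathbb R^{n\times k}$ be the blocks of a uniformly random matrix with orthonormal columns, and write $y_t=V_t^\top x$ for $x\in\mathbb R^n$. Independently, draw uniform unit vectors $\xi_t\in\mathbb R^k$ (the secrets) and $\alpha_t\in\mathbb R^k$ (the addresses). Call the draw *valid* if $\|\alpha_s-\alpha_t\|>1/2$ for all $s\ne t$.

Fix a smooth nondecreasing function $\sigma$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$ and has $\sigma'\le2$. Let $S(s)=\int_0^s\sigma^q$. Treating the cases $\sigma\ge1/2$ and $\sigma<1/2$ separately, we find

$$0\le S'\le1,\qquad \max\{s-1,0\}\le S(s)\le\max\{s,0\},\qquad 0\le S''\le2q(2S'+1/T).$$

Write $|y|_\beta=(\|y\|^2+\beta^2)^{1/2}$ and define

$$a_t=|y_t|_\beta-2\langle\xi_t,y_t\rangle-20\beta t,\qquad R_0=-1,\qquad R_t=R_{t-1}+\beta S\Big(\frac{a_t-R_{t-1}}\beta\Big).$$

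The recursion is convex and nondecreasing in $(R_{t-1},a_t)$, so every $R_t$ is convex in $x$. Also

$$\max\{R_{t-1},a_t-\beta\}\le R_t\le\max\{R_{t-1},a_t\}. \tag{8}$$

Differentiating the recursion gives $\|\nabla R_t\|\le3$ and

$$\|\nabla^2R_t\|\le(1-S')\|\nabla^2R_{t-1}\|+S'\,\frac{1+144q}\beta+\frac{72q}{T\beta}.$$

By induction,

$$\|\nabla^2R_t\|\le\frac{1+144q+72qt/T}\beta=O(q/\beta). \tag{9}$$

Put $w_t=R_{t-1}+20\beta t$. The part of $R_t-R_{t-1}$ that involves $\xi_t$ is $E_t(y_t,w_t)$, where

$$E_t(y,w)=\beta S\Big(\frac{|y|_\beta-2\langle\xi_t,y\rangle-w}\beta\Big)-\beta S\Big(\frac{|y|_\beta-w}\beta\Big).$$

It satisfies $|E_t|\le2\|y\|$ and

$$E_t=0\ \text{ if }w\ge3\|y\|+\beta,\qquad E_t=-2\langle\xi_t,y\rangle\ \text{ if }w\le-\|y\|-\beta. \tag{10}$$

**The aggregation map.** We use one block of the aggregate for each scale of $\|y_t\|$. Let $\zeta(s)=\sigma(2-s)$, which is $1$ for $s\le1$ and $0$ for $s\ge2$. Let $r_j=2^j\beta$ for $0\le j\le J$, where $J=O(q)$ is the first index with $r_J\ge2$. The functions

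$$\chi_0(y)=\zeta(\|y\|/r_0),\qquad\chi_j(y)=\zeta(\|y\|/r_j)-\zeta(\|y\|/r_{j-1})\quad(j\ge1)$$

sum to $1$ for $\|y\|\le2$. Define the weights

$$\omega_{t0}=\zeta\Big(\frac{\|y_t\|}{2\beta}\Big)\zeta\Big(\frac{w_t}{7\beta}\Big),$$

$$\omega_{tj}=\zeta\Big(\frac{\|y_t\|}{2r_j}\Big)\Big[1-\zeta\Big(\frac{4\|y_t\|}{r_j}\Big)\Big]\prod_{s>t}\zeta\Big(\frac{8\|y_s\|}{r_j}\Big)\qquad(j\ge1).$$

For each $x$ and $j$, at most one of the weights $\omega_{tj}$ is positive:

- If $j\ge1$ and $\omega_{tj}>0$, then $\|y_t\|>r_j/4>\|y_s\|$ for all $s>t$.
- If $\omega_{t0}>0$, then $\|y_t\|<4\beta$, so $a_t\ge-4\beta-20\beta t$. By (8), every $s>t$ has $w_s\ge15\beta$ and hence $\omega_{s0}=0$.

Fix a smooth nondecreasing $\psi$ with $\psi(s)=s$ on $[-7,7]$ and $\psi'=0$ outside $[-8,8]$. Let $\Phi=(\Phi_0,\dots,\Phi_J)$, where

$$\Phi_j(x)=\sum_t\omega_{tj}\cdot\big(y_t,\ r_j\psi(w_t/r_j),\ r_j\alpha_t\big)\in\mathbb R^{2k+1}.$$

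The aggregate thus has dimension $d=(J+1)(2k+1)$.

**The two costs.** For $z=(z_0,\dots,z_J)$ let $\Psi(z)=\sum_j\Psi_j(z_j)$, where

$$\Psi_j(u,v,\alpha)=\sum_t\zeta\big(8\|\alpha/r_j-\alpha_t\|\big)\,\chi_j\Big(\frac{r_ju}{\|\alpha\|}\Big)\,E_t\Big(\frac{r_ju}{\|\alpha\|},\frac{r_jv}{\|\alpha\|}\Big).$$

A summand is zero whenever its first factor is zero, in particular near $\alpha=0$. Finally, set

$$H=R_T-\Psi\circ\Phi .$$

Up to scaling, agent 1 will own $H$ and $\Phi$, and agent $N$ will own $\Psi$.

**Lemma 3.** For a valid draw, each $\Phi_j$ and each $\Psi_j$ is smooth, with value $O(r_j)$, first derivative $O(1)$ and second derivative $O(q/\beta)$.

**Proof.** Say that a map has *type $j$* if it obeys these three bounds. The type is preserved under multiplication by a $[0,1]$-valued cutoff whose first two derivatives are $O(1/r_j)$ and $O(q/(\beta r_j))$.

Each $\omega_{tj}$ is such a cutoff. For $j=0$ this follows from (9). For $j\ge1$, only the long product needs an argument. Write it as $\prod_s(1-p_s)$, where $p_s=1-\zeta(8\|y_s\|/r_j)$. Each $p_s$ is nonnegative with Hessian $O(r_j^{-2})$, so $\|\nabla p_s\|^2=O(p_s/r_j^2)$.

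The $p_s$ depend on orthogonal blocks of variables. The squared norm of the gradient of the product is therefore at most

$$O(r_j^{-2})\sum_sp_s\prod_{l\ne s}(1-p_l).$$

The squared Frobenius norm of the off-diagonal blocks of its Hessian is at most

$$O(r_j^{-4})\sum_{s<s'}p_sp_{s'}\prod_{l\ne s,s'}(1-p_l).$$

Both sums are at most $1$: they are the probabilities that exactly one, or exactly two, of a family of independent events occur. The diagonal blocks have norm $O(r_j^{-2})$. This proves the cutoff bounds.

On the support of $\omega_{tj}$, the vector that it multiplies has type $j$ by (9). All derivatives of a weight vanish where the weight vanishes, and at most one weight is positive. Hence $\Phi_j$ has type $j$.

The function $\chi_j(y)E_t(y,w)$ has type $j$ as well. It vanishes for $\|y\|\ge2r_j$, and by (10) it is locally independent of $w$ for $|w|>7r_j$. On the support of the address cutoff we have $\frac34r_j\le\|\alpha\|\le\frac54r_j$. So the substitution in $\Psi_j$ has first derivative $O(1)$ and second derivative $O(1/r_j)$ in every variable on which the summand locally depends. Each summand thus has type $j$. For a valid draw their supports are disjoint. ∎

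We now describe what agent 1 can see. Let $U_t$ be the open set of points with

$$\|x\|<1,\qquad 2\langle\xi_t,y_t\rangle<|y_t|_\beta,\qquad \|y_s\|<\beta/4\ \text{ for all }s>t .$$

**Lemma 4.** There are smooth maps $H^t,\Phi^t$, determined by $(V_s,\alpha_s)_{s\le t}$ and $(\xi_s)_{s<t}$, that agree with $H,\Phi$ on $U_t$ for every valid draw.

**Proof.** Suppose that $\omega=\omega_{sj}(x)>0$. The last block of $\Phi_j(x)$ is then $\omega r_j\alpha_s$. The inequality $\|\omega\alpha_s-\alpha_l\|<1/4$ forces $\omega>3/4$ and $\|\alpha_s-\alpha_l\|<1/2$, hence $l=s$.

The division in $\Psi_j$ cancels the factor $\omega$. By (10), replacing $w_s$ with $r_j\psi(w_s/r_j)$ does not change $E_s$ on the support of $\chi_j$. It follows that

$$\Psi(\Phi(x))=\sum_sD_s,\qquad D_s=\sum_j\zeta\big(8(1-\omega_{sj})\big)\chi_j(y_s)E_s(y_s,w_s).$$

Now let $x\in U_t$. Then $a_t>-20\beta t$, so (8) gives $w_s>19\beta$ for every $s>t$. Together with $\|y_s\|<\beta/4$, this has three consequences:

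- $R_T=R_t$;
- $\omega_{sj}=0$ and $D_s=0$ for all $s>t$ and all $j$;
- $\zeta(8\|y_s\|/r_j)=1$ for all $s>t$ and $j\ge1$.

Moreover, $\omega_{tj}=1$ whenever $\chi_j(y_t)E_t(y_t,w_t)\ne0$. For $j\ge1$ this holds because $r_j/2<\|y_t\|<2r_j$. For $j=0$ it holds because $\|y_t\|<2\beta$ and, by (10), $w_t<7\beta$. Hence $D_t=E_t(y_t,w_t)$, and the secret $\xi_t$ cancels:

$$H=R_{t-1}+\beta S\Big(\frac{|y_t|_\beta-w_t}\beta\Big)-\sum_{s<t}D_s .$$

Define $H^t$ by this formula and $\Phi^t$ by the formula for $\Phi$, in both cases deleting all summands and factors of level greater than $t$. ∎

**Proof of Theorem 2.** *The instance.* Let $X_1$ be the ball of radius $1/2$ about the origin in $\mathbb R^n$, and let $X_i=\{0\}\subset\mathbb R$ for $i>1$. For a small absolute constant $c_0$, put

$$b=\frac{c_0\beta}{q^2},\qquad\eta=\frac{c_0b^2\beta}{qN^2},$$

$$\phi_1=b\,\Phi,\qquad h_1=\eta H,\qquad P_N(u,z)=\eta\,\Psi(Nz/b).$$

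All other data are zero. Then $f=\eta R_T$, which is convex.

For a valid draw, Lemma 3 and (9) bound the second derivatives of $\phi_1$, $h_1$ and $P_N$ by

$$O(bq^{3/2}/\beta),\qquad O(\eta q^2/\beta),\qquad O\big(\eta N^2q/(b^2\beta)\big).$$

Each bound is $O(c_0)$, as are the values and first derivatives. Thus Assumption 1 and both forms of Assumption 2 hold.

At $x=\sum_tV_t\xi_t/(2\sqrt T)\in X_1$, inequality (8) gives $R_T\le-1/(2\sqrt T)$. On $U_T$ it gives $R_T\ge-21\beta T=-0.21/\sqrt T$. So every point of $U_T\cap X_1$ has error at least

$$\frac\eta{4\sqrt T}\ge\frac{c_1}{N^2T^5\log^5T} \tag{11}$$

for an absolute constant $c_1>0$.

*The network.* Use the undirected path $1,2,\dots,N$ in rounds $B,2B,\dots$, and no edges in the other rounds. The active rounds divide time into periods. Group every $N-1$ consecutive periods into a *stage*. Anything that agent $N$ learns in stage $t$ can affect agent 1 only from stage $t+1$ on. An algorithm with fewer than $BT(N-1)$ rounds ends within $T$ stages. We regard its output as an extra query by agent 1 in stage $T$.

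*A simulated run.* Let $\Psi^t$ consist of the summands of $\Psi$ with level at most $t$. Run the algorithm while answering the queries of stage $t$ with $H^t,\Phi^t,\Psi^t$ in place of $H,\Phi,\Psi$.

Fix the algorithm's random seed. In this run, the queries of agent 1 in stage $t$ are functions of $(V_s,\alpha_s)_{s\le t}$ and $(\xi_s)_{s<t}$. The queries of agent $N$ in stage $t$ are independent of $(\alpha_s)_{s>t}$.

We use the spherical cap bound [25, Lemma 2.2]. If $\xi$ is a uniform unit vector in $\mathbb R^m$, $\|v\|\le1$ and $0<s\le1/2$, then

$$\Pr[\langle\xi,v\rangle\ge s]\le e^{-ms^2/2}.$$

It shows that each of the following events has probability at most $2e^{-k/8}$.

1. A given query of agent 1 in stage $t$ has $2\langle\xi_t,y_t\rangle\ge|y_t|_\beta$.
2. Such a query has inner product at least $\beta/(4\sqrt k)$ in absolute value with a given column of $V_s$, where $s>t$. Conditionally, this column is uniform on the unit sphere of a space of dimension at least $4k^2/\beta^2$.
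3. At a given query of agent $N$ in stage $t$, a given block $j$ of the argument of $\Psi$ satisfies $\|\alpha/r_j-\alpha_s\|\le1/4$ for a given $s>t$. This would force $\langle\alpha/\|\alpha\|,\alpha_s\rangle\ge1/2$.
4. A given pair of addresses is within distance $1/2$.

There are $O(QT^2(k+J))$ such events. Take $k=\lceil C\log(QT)\rceil$ with a large absolute constant $C$. Then, with probability at least $3/4$, none of them occurs.

In that case the draw is valid, and every query of agent 1 in stage $t$ lies in $U_t$. Also $\Psi=\Psi^t$ near every query of agent $N$ in stage $t$. By Lemma 4, all simulated answers are correct, including derivatives. Induction on the queries shows that the real run coincides with the simulated run, so its output lies in $U_T$.

By averaging, there is a fixed valid draw on which the error is at least (11) with probability at least $3/4$ over the seed. Finally, take

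$$T=\Big\lfloor\frac{c_2\,(N^2\varepsilon)^{-1/5}}{\log(1/\varepsilon)}\Big\rfloor,$$

with $c_2$ small enough that (11) exceeds $\varepsilon$. If $c$ is small and $\varepsilon\le cN^{-3}$, then $T\ge2$. The quantities $BT(N-1)$, $d=O(k\log T)$ and $n=O(k^2T^3)$ have the stated orders. ∎

**Proof of Corollary 1.** Theorem 1 attains $a=1/5$. For the converse, apply Theorem 2 with $Q=\lceil\exp(\log^2(1/\varepsilon))\rceil$. Then $d=O(\log^3(1/\varepsilon))$ and the $n_i$ are polynomial in $1/\varepsilon$. For small $\varepsilon$, any polynomial oracle budget is below $Q$. A guarantee with $a<1/5$ would therefore contradict Theorem 2. ∎

## 5. Conclusions

For convex aggregative problems with Lipschitz first derivatives, a projection-free algorithm can use polynomially fewer rounds, as a function of $1/\varepsilon$, than accelerated gradient methods. For composite coupling and polynomial oracle cost, the exponent is exactly $1/5$ in the sense of Corollary 1.

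For general coupling we have only located the exponent between $1/5$ and $2/7$. The factor $N^4d^2$ and the degree of the polynomial oracle bound have not been optimized, and we make no claim about practical running time. It also remains open whether $\tilde O(\varepsilon^{-1/5})$ rounds can be combined with the $O(1/\varepsilon)$ linear minimizations of the classical Frank–Wolfe method.
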